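# Learning Opinions When the Seeds Know the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of inferring the opinions in a random social network from a poll, when the initial adopters may depend on the hidden realization of the network. For networks with instability $\sigma$ and expected width $d$, we show that the best error achievable with a sample size independent of the number of nodes is $\Theta(\min\{1,\sqrt{\sigma\log 2d}\})$. For undirected networks with $d\ge3$, it is $\Theta(\min\{1,\sigma\log 2d\})$. Both bounds are attained in polynomial time with nearly optimal sample complexity.

## 1. Introduction

Consider a company that promotes a product in two rounds. It gives the product to a few users, watches how the news travels, and then chooses a second group of users. Afterwards, an outside analyst polls some random users in order to infer who has heard of the product. The analyst has a probabilistic model of who talks to whom, but does not know which conversations took place.

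Conitzer, Panigrahi and Zhang (2020) solved this inference problem for *stable* networks, in which two independent cascades from the same seed set usually end in similar states. Their seed set is fixed before the network is realized. Our company violates this assumption, because its second round depends on which edges turned out to be live. The assumption also fails if one hidden circumstance determines both who adopts first and who talks to whom. This raises two questions:

- Stability concerns one fixed seed set at a time. Does it still permit learning when the seeds depend on the realized network?
- If so, how much accuracy is lost, and how many users must be polled?

The assumption is central to the known algorithm, which fits the poll to outcomes of propagation in independently sampled graphs. When the seeds depend on the realized graph, the true outcome can be far from every possible outcome in those graphs.

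### 1.1. Our Results

We call seeds *informed* if they may depend arbitrarily on the realized graph. The *instability* $\sigma$ is the largest expected disagreement between two independent cascades from a common fixed seed set. An $(\varepsilon_0,\delta_0)$-stable network in the sense of Conitzer et al. has $\sigma\le\varepsilon_0+\delta_0$.

**Theorem 1.1 (Main Result, Informal).** *In any network with instability $\sigma$ and expected width $d$, a polynomial-time algorithm learns the outcome of informed seeds from $m$ samples with expected error*
$$O\left(\sqrt{\sigma\log 2d}+\frac dm\log\left(2+\frac md\right)\right).$$
*The first term, capped at $1$, is optimal up to a constant factor for all $\sigma$, $d$ and $m$. For undirected networks with $d\ge3$, the optimal expected error is $\Theta(\min\{1,\ \sigma\log 2d+d/m\})$.*

Thus $O((d/\varepsilon)\log(1/\varepsilon))$ samples give expected error $\varepsilon$ whenever $\varepsilon$ exceeds a constant multiple of the first term. This is the same dependence on $d$ and $\varepsilon$ as Conitzer et al. obtain for fixed seeds.

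What changes is the attainable accuracy. With fixed seeds, their algorithm reaches error $O(\varepsilon_0)$ at every width. With informed seeds, a square root is lost even at width one, and instability $1/\log d$ can force constant error. We also show that their algorithm can have constant error on networks where ours has error $d^{-\Omega(1/\log\log d)}$.

The main step is to show that a stable network of small width has many pairs of nodes in which one almost always reaches the other. Our algorithm arranges such pairs into cycles without looking at the labels, and predicts the label of each node from its predecessor.

### 1.2. Related Work

The closest work is that of Conitzer et al. (2020), from which we take the model, the width parameter and the notion of stability. The same authors later considered nodes with individual features (Conitzer et al., 2022). Choosing seeds in response to earlier cascades is well studied as an optimization problem (Golovin & Krause, 2011). We know of no earlier learning guarantee for stable networks in which the seeds may depend on the hidden graph.

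Predicting labels along a path through the nodes is an established technique for observed graphs (Herbster et al., 2008; Cesa-Bianchi et al., 2013). Gottlieb and Ozeri (2019) study nearest-neighbor rules for asymmetric distances, under margin and covering assumptions that we do not make.

Our proofs use several classical ideas. The leave-one-out analysis follows Haussler et al. (1994), and the union bound over subsets of the sample is a compression argument (Littlestone & Warmuth, 1986). Obtaining chain covers from matchings goes back to Fulkerson (1956). Subsampling at geometrically spaced rates to isolate a witness is due to Valiant and Vazirani (1986).

## 2. Preliminaries

All logarithms are natural unless a base is shown. We write $S(u)=\mathbb I[u\in S]$.

### 2.1. Random Networks and Stability

A *network* $\mathcal G$ is a distribution over directed graphs on a set $V$ of $n$ nodes. Let $R_G(A)$ be the set of nodes reachable from $A$ in $G$, including $A$ itself. A set $S$ is *closed* in $G$ if $R_G(S)=S$. The *width* $\mathrm{VC}(G)$ is the largest size of a set in which no node reaches another. We write
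$$d=\mathbb E_{G\sim\mathcal G}[\mathrm{VC}(G)],\qquad p_A(u)=\Pr_{G\sim\mathcal G}[u\in R_G(A)].$$
For each $u$, the function $A\mapsto p_A(u)$ is monotone and subadditive, and $p_\emptyset(u)=0$.

Fix a population distribution $\mathcal D$ over $V$.

**Definition 2.1 (Instability).** For independent $G,G'\sim\mathcal G$ and $u\sim\mathcal D$, let
$$\sigma=\max_{A\subseteq V}\Pr[u\in R_G(A)\triangle R_{G'}(A)]=\max_{A\subseteq V}\mathbb E_u\big[2p_A(u)(1-p_A(u))\big].$$

Conitzer et al. (2020) call $\mathcal G$ *$(\varepsilon_0,\delta_0)$-stable* if, for each $A$, the same probability conditioned on $G$ is at most $\varepsilon_0$, except with probability $\delta_0$ over $G$. This implies $\sigma\le\varepsilon_0+\delta_0$.

We will work with the *failure distance*
$$\rho(x,u)=1-p_{\{x\}}(u).$$
It satisfies $\rho(u,u)=0$ and the triangle inequality. Our algorithms use its empirical estimate $\hat\rho$ from $\lceil m^2\log(2n^2)\rceil$ sampled graphs, where $m\ge1$ is the number of labeled samples. The maximal form of Hoeffding's inequality gives
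$$\mathbb E[\Delta]\le 1/m,\qquad\text{where }\Delta=\max_{x,u}|\hat\rho(x,u)-\rho(x,u)|.\tag{1}$$

### 2.2. Learning with Informed Seeds

An *informed seeding* is any joint distribution of a graph $G^*$ and a set $S_0\subseteq V$ under which $G^*\sim\mathcal G$. Its outcome is $S_\infty=R_{G^*}(S_0)$.

The learner receives $m$ i.i.d. nodes $u_i\sim\mathcal D$ with labels $S_\infty(u_i)$, and may sample graphs from $\mathcal G$. The sampled nodes, the sampled graphs and the learner's coins are independent of $(G^*,S_0)$. The learner outputs $H\subseteq V$, and its *expected error* is $\mathbb E[\mathcal D(H\triangle S_\infty)]$.

Our algorithms do not know $\mathcal D$, $d$, $\sigma$ or the seeding. Our lower bounds in terms of $\sigma$ hold for learners that know all four, and rest on the following observation.

**Observation 2.1.** *Let $\mathcal D$ be uniform and $n\ge2km$. Suppose that, given some side information, the labels of $n/k$ specified nodes are independent fair coins and all other labels are fixed. Then every learner has expected error at least $\frac12(\frac1k-\frac mn)\ge\frac1{4k}$.*

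Indeed, each unsampled node among them is mislabeled with probability $1/2$.

### 2.3. Two Combinatorial Tools

**Theorem 2.1 (Gallai & Milgram, 1960).** *If the largest set of vertices spanning no arc of a finite directed graph has size $\alpha$, then its vertices can be partitioned into at most $\alpha$ directed paths.*

In particular, any $W\subseteq V$ can be partitioned into at most $\mathrm{VC}(G)$ *chains*, that is, sequences in which each node reaches all later nodes in $G$.

**Theorem 2.2 (van den Berg & Kesten, 1985).** *Let $B$ be a random subset of a finite set, with elements included independently. Let $\mathcal F$ be a family of subsets that is closed under taking supersets. The probability that $B$ contains two disjoint members of $\mathcal F$ is at most $\Pr[B\in\mathcal F]^2$.*

## 3. Warmup: Undirected Networks

Suppose that every realization is undirected. Then $\mathrm{VC}(G)$ is the number of connected components, and $\rho$ is symmetric. Two nodes in one component have the same label, whatever the seeds are. It therefore suffices to find, for most nodes, a sampled node at small failure distance.

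Stability does not provide such a node directly, since a *set* can reach $u$ almost surely even though none of its members does. The next lemma shows that, in this case, a random subset of the set leaves $u$ undecided. It holds for directed networks as well.

For $0<r\le1/2$, define the set of nodes left *undecided* by $A$ as
$$T_r(A)=\{u: r/2\le p_A(u)\le1-r/2\}.$$
Every $u\in T_r(A)$ satisfies $2p_A(u)(1-p_A(u))\ge r/2$, so
$$\mathcal D(T_r(A))\le2\sigma/r.\tag{2}$$
For a set $W$, let $W_j$ denote a random subset that keeps each element independently with probability $2^{-j}$.

**Lemma 3.1.** *Let $0<r\le1/2$, and suppose $\rho(x,u)\ge r$ for every $x\in W$. Let $0\le a<b$ be integers such that $\Pr[p_{W_a}(u)\ge r/2]\ge1/2$ and $2^{-b}|W|<1/2$. Then*
$$\sum_{j=a}^b\Pr[u\in T_r(W_j)]\ge\frac18.$$

*Proof.* Write $y_j=\Pr[p_{W_j}(u)\ge r/2]$ and $\tau_j=\Pr[u\in T_r(W_j)]$. Since $y_b\le\Pr[W_b\ne\emptyset]<1/2$, there is an index $a\le j<b$ with $y_j\ge1/2>y_{j+1}$.

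Split $W_j$ into two parts by independent fair coins. Each part is distributed as $W_{j+1}$. If both parts reach $u$ with probability less than $r/2$, then $p_{W_j}(u)<r\le1-r/2$. Hence
$$\tau_j\ge y_j-2y_{j+1}.$$

Next, consider any $A\subseteq W$ with $p_A(u)>1-r/2$. Let $B$ be a minimal subset of $A$ with $p_B(u)\ge r/2$. If $B$ is a singleton, then $p_B(u)\le1-r$ by assumption. Otherwise $B$ is the union of two proper subsets, so $p_B(u)<r\le1-r$. In both cases, subadditivity gives $p_{A\setminus B}(u)>r/2$.

Thus $A$ contains two disjoint sets that each reach $u$ with probability at least $r/2$. By Theorem 2.2, $\Pr[p_{W_{j+1}}(u)>1-r/2]\le y_{j+1}^2$, and so
$$\tau_{j+1}\ge y_{j+1}-y_{j+1}^2\ge y_{j+1}/2.$$
The two bounds give $\tau_j+4\tau_{j+1}\ge y_j\ge1/2$, which implies the claim. □

The *nearest-neighbor rule* gives each node $v$ the label of the sampled node $u_i$ minimizing $\hat\rho(u_i,v)$, with ties broken by index.

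**Theorem 3.1 (Informed Seeds, the Undirected Case).** *In every undirected network and under every informed seeding, the nearest-neighbor rule has expected error $O(\sigma\log2d+d/m)$.*

*Conversely, let $d\ge3$ be an integer, $s\in(0,1]$ and $m\ge1$. Every learner has expected error $\Omega(\min\{1,\ s\log2d+d/m\})$ on some undirected instance with $\sigma\le s$ and width always at most $d$.*

*Proof.* **Upper bound.** Start with $C=\emptyset$, and add a node $u$ to $C$ as long as there is one with $p_C(u)<1/2$. Each addition increases the expected number of components meeting $C$ by more than $1/2$. At the end, $|C|\le2d$ and $p_C(u)\ge1/2$ for every $u$.

Let $\rho(C,u)=\min_{x\in C}\rho(x,u)$ and $r_u=\min\{1/2,\rho(C,u)\}$. When $r_u>0$, apply Lemma 3.1 with $W=C$, $r=r_u$, $a=0$ and $b=\lceil\log_2 8d\rceil$. For every $u$, we obtain
$$\sum_{j=0}^b\mathbb E_{C_j}\big[2p_{C_j}(u)(1-p_{C_j}(u))\big]\ge r_u/16.$$
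The distribution of $C_j$ does not depend on $u$. Averaging over $u\sim\mathcal D$ therefore gives
$$\mathbb E_u[\rho(C,u)]\le2\,\mathbb E_u[r_u]\le32(b+1)\sigma.$$

Now draw $z_1,\dots,z_{m+1}$ i.i.d. from $\mathcal D$, and group the indices according to the nearest element of $C$. At most $|C|$ groups are singletons. Arrange each other group in a cycle. By the triangle inequality,
$$\sum_i\min_{j\ne i}\rho(z_j,z_i)\le|C|+2\sum_i\rho(C,z_i).$$
By exchangeability, the expected distance from a fresh node to the nearest of $m$ samples is at most $2d/(m+1)+64(b+1)\sigma$.

The rule errs on $v$ only if $v$ and its chosen neighbor $u_i$ lie in different components of $G^*$. The choice is independent of $G^*$, so this has conditional probability $\rho(u_i,v)$. Using $\hat\rho$ in place of $\rho$ adds at most $2/m$ in expectation, by (1).

**Lower bound.** A network of $d$ isolated nodes has $\sigma=0$, and its outcomes form a class of VC dimension $d$. This gives the standard bound $\Omega(\min\{1,d/m\})$ (Haussler et al., 1994). It remains to prove the bound $\Omega(\min\{1,s\log2d\})$.

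Create $K$ levels, where level $\ell$ contains $2\cdot4^{\ell-1}$ groups, and $K$ is as large as possible subject to there being at most $d-1$ groups. Then $K=\Theta(\log2d)$. Put $k=\lceil16/(sK)\rceil$.

Divide $n/k$ of the nodes equally into types $1,\dots,K$. The remaining nodes form a separate fixed clique. Independently, each node of type $i$ picks a level $\ell\le i$ with probability proportional to $2^\ell$, and joins a uniformly random group at that level. Each group becomes a clique.

Fix a seed set $A$, and let $\lambda_\ell$ be the expected number of seeds in a given group at level $\ell$. Going from level $\ell$ to level $\ell-1$ at most halves the probability of choosing the level, and divides the number of groups by four. Hence $\lambda_{\ell-1}\ge2\lambda_\ell$.

Let $h$ be the largest level with $\lambda_h\ge1$, or $0$ if there is none. Then $\lambda_\ell\ge2^{h-\ell}$ for $\ell\le h$, and $\lambda_\ell\le2^{h+1-\ell}$ for $\ell>h$. Consider a node $u\notin A$ of type $i$.

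- If $i\le h$, then $1-p_A(u)\le\max_{\ell\le i}e^{-\lambda_\ell}\le2^{i-h}$.
- If $i>h$, then, since $u$ picks level $\ell$ with probability at most $2^{\ell-i}$,
$$p_A(u)\le\sum_{\ell\le h}2^{\ell-i}+\sum_{\ell=h+1}^i2^{\ell-i}\,2^{h+1-\ell}\le(1+i-h)\,2^{h+1-i}.$$

These bounds sum to at most $8$ over all types. Under uniform $\mathcal D$, each type has mass $1/(kK)$, so $\sigma\le16/(kK)\le s$.

The informed seeds are all members of the first half of the groups at every level. The labels of the $n/k$ typed nodes are then independent fair coins. For large $n$, Observation 2.1 gives expected error at least $1/(4k)=\Omega(\min\{1,sK\})$. □

## 4. The General Case: Directed Networks

In a directed network, copying a label from a node that reaches $v$ prevents false positives, but it does not prevent false negatives. We first show that direction makes the problem harder. We then give an algorithm that matches the new lower bound.

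### 4.1. Obstacles to Learning with Informed Seeds

Consider $k$ blocks arranged in a line, one of which, chosen at random, has a hidden internal structure. A fixed seed set is affected by this structure only when it is in the first block that the seeds meet. This has probability $1/k$ and affects a $1/k$ fraction of the nodes. Informed seeds can aim at that block every time, which accounts for the square root. A tree inside each block accounts for the logarithm.

**Theorem 4.1.** *For all integers $d,m\ge1$ and every $s\in(0,1]$, there is a network with width always at most $d$, and with $\sigma\le s$ under uniform $\mathcal D$, on which some informed seeding forces every learner to have expected error*
$$\Omega\big(\min\{1,\sqrt{s\log2d}\}\big).$$
*For $d\ge4$, the network is also $(s,e^{-s\sqrt d/18})$-stable.*

*Proof.* First let $d\ge4$. Set $K=\lfloor\log_4d\rfloor$, $t=2^K$ and $k=\lceil\sqrt{6/(sK)}\rceil$.

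A *block* consists of nodes placed at the vertices of a complete binary tree with $K$ levels. Every level holds the same number of nodes, spread evenly over its vertices. In a *plain* block, $x$ has an edge to $u$ whenever the vertex of $u$ equals that of $x$ or is an ancestor of it. To *split* a block, color its nodes red or blue by independent fair coins, and keep only the edges within a color.

A *column* is a sequence of $k$ equal-sized blocks, with all edges from earlier blocks to later ones. One uniformly random block in the column is split. The network consists of $t$ disjoint, independent columns. Every block is covered by at most $2^K$ chains, so the width is at most $t2^K\le d$.

Let $G_0$ be the graph in which all blocks are plain, and fix $A\subseteq V$. Within a column, $R_G(A)$ and $R_{G_0}(A)$ can differ only in the first block that meets $A$, and only if that block is split. Condition on its being split, which has probability $1/k$.

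For a vertex $w$ of this block's tree, let $c(w)$ be the number of seeds in the subtree rooted at $w$. If $c(w)=0$, the two outcomes agree on the nodes at $w$. Otherwise they disagree on any such node with probability at most $2^{-c(w)}$, because one seed of its color in the subtree suffices to reach it.

Follow a uniformly random path from the root to a leaf. Along the path, $c$ is nonincreasing. If $c(w)=j\ge1$, then at most one child of $w$ also has value $j$. The expected number of vertices on the path with value $j$ is therefore at most $2$. The path visits a uniform vertex at each level, so the expected fraction of the block on which the outcomes disagree is at most
$$\frac1K\sum_{j\ge1}2\cdot2^{-j}=\frac2K.$$

It follows that $X_G=\mathcal D(R_G(A)\triangle R_{G_0}(A))$ is an average of $t$ independent $[0,1]$-valued variables, each with mean at most $2/(k^2K)\le s/3$. The triangle inequality gives $\sigma\le2s/3$. By the Chernoff bound and $t>\sqrt d/2$,
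$$\Pr[X_G\ge2s/3]\le e^{-ts/9}\le e^{-s\sqrt d/18}.$$
When $X_G<2s/3$, the expected disagreement with an independent cascade is at most $s$. This proves the stability claim.

In each column, let the informed seeds be the red nodes of the split block together with all later blocks. This set is closed. Given the positions of the split blocks, the labels of their $n/k$ nodes are independent fair coins. For large $n$, Observation 2.1 gives expected error at least $1/(4k)$, as required.

For $d\le3$, use one column and $K=1$, and keep the edges from blue to red nodes in the split block. The width is then $1$, and $\sigma\le2/k^2\le s$. The same informed seed set is closed, so the same error bound applies. □

We make two remarks about this theorem.

- The loss persists when $\delta_0$ is tiny. For $s=1/\log d$, the error is constant although $\delta_0=e^{-\Omega(\sqrt d/\log d)}$.
- Two rounds of seeding suffice, if $\mathcal D$ may be nonuniform. Number the realizations $1,\dots,N$. Add a path $w_0\to\dots\to w_N$ and an edge from every old node to $w_0$. In realization $i$, subdivide $(w_{i-1},w_i)$ by one further node $x^*$. Give all new nodes mass zero. Width and stability are unchanged, and the cascade from $x^*$ reveals the realization to the seeder.

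A second obstacle is specific to the algorithm of Conitzer et al. (2020). That algorithm samples $(100/\varepsilon)\log(1/\delta)$ graphs, fits a closed set in each, and returns the node-wise majority of these sets.

**Proposition 4.1.** *For infinitely many $N$, there are arbitrarily large networks of width at most $2N$ and instability at most $1/t$, where $t=N^{\Omega(1/\log\log N)}$, with the following property. Under some informed seeding, any majority vote of sets that are each closed in one of at most $t/2$ sampled graphs has expected error $\Omega(1)$, regardless of $m$.*

*Proof.* For infinitely many $N$, Fischer et al. (2002) construct a bipartite graph with $N$ vertices on each side whose edges are partitioned into $t=N^{\Omega(1/\log\log N)}$ induced matchings, each of size $\Omega(N)$. Direct the edges from left to right, and obtain $G\sim\mathcal G$ by deleting one of these matchings uniformly at random. Let $\mathcal D$ be uniform.

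For fixed $A$, the labels on the left are deterministic. A right vertex $u$ has $p_A(u)\in\{0,1-1/t,1\}$, because two edges at $u$ belong to different matchings. Hence $\sigma\le1/t$.

Seed the left endpoints of the deleted matching. Since the matching is induced, its right endpoints remain inactive. With probability at least $1/2$, all sampled graphs contain this matching. In that case, for each of its edges $(x,u)$, every voting set that contains $x$ also contains $u$, and so does the majority. The majority therefore errs on an endpoint of every edge of the matching.

Replacing all vertices by cliques of a common size makes the network arbitrarily large without changing the argument. □

### 4.2. Unreliable Sets

**Definition 4.1.** A set $W\subseteq V$ is *$r$-unreliable* if $\rho(x,u)\ge r$ for all distinct $x,u\in W$.

In a deterministic network, an unreliable set has size at most the width. In a random network, a much larger unreliable set must contain small seed sets that leave many of its nodes undecided.

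**Lemma 4.1.** *Let $0<r\le1/2$, and let $W$ be $r$-unreliable with $|W|\ge64d$. Define integers $a<b$ by $16d\le2^{-a}|W|<32d$ and $1/4\le2^{-b}|W|<1/2$. Then*
$$\sum_{j=a}^b\mathbb E\,|W\cap T_r(W_j)|\ge\frac{|W|}{32}.$$

*Proof.* Put $q=2^{-a}$, and note that $q\le1/2$. Fix $G$ and partition $W$ into at most $\mathrm{VC}(G)$ chains. If $u$ is the $i$-th node of its chain, then $W_a\setminus\{u\}$ fails to reach $u$ with probability at most $(1-q)^{i-1}$. Summing along the chains and averaging over $G$ gives
$$\sum_{u\in W}\big(1-\mathbb E[p_{W_a\setminus\{u\}}(u)]\big)\le\frac dq\le\frac{|W|}{16}.$$

Call $u$ *bad* if $\Pr[p_{W_a\setminus\{u\}}(u)\ge r/2]<1/2$. A bad node contributes at least $\frac12\cdot\frac34$ to this sum. Hence at most $|W|/6$ nodes are bad.

For each other node $u$, apply Lemma 3.1 to $W\setminus\{u\}$. For $j\ge a$, the event $u\notin W_j$ has probability at least $1/2$ and is independent of $W_j\setminus\{u\}$. Therefore $\sum_{j=a}^b\Pr[u\in T_r(W_j)]\ge1/16$. Summing over these nodes proves the lemma. □

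### 4.3. Efficient Algorithm for Informed Seeds

Algorithm 1 assigns a predecessor to every sampled node and to the node whose label is wanted, and requires the assignment to be a permutation. Under a permutation, copying labels from predecessors produces exactly as many false negatives as false positives. Reachability controls the false positives, and so it controls both kinds of error.

---

**Algorithm 1** Prediction by Assignment

**Input:** Sampling access to $\mathcal G$, and labeled nodes $u_1,\dots,u_m$.
**Output:** A set $H\subseteq V$.

1. Compute $\hat\rho$ as in Section 2.1, and let $M=m+1$.
2. For each $v\in V$:
   - Shuffle $(u_1,\dots,u_m,v)$ uniformly to obtain $Z=(z_1,\dots,z_M)$. Let $i^*$ be the new position of the last entry.
   - Using a deterministic routine that sees only $Z$ and $\hat\rho$, find a permutation $\pi$ of $[M]$ without fixed points that minimizes $\sum_i\hat\rho(z_{\pi(i)},z_i)$.
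   - Include $v$ in $H$ exactly when the sample at position $\pi(i^*)$ has label $1$.
3. Return $H$.

---

**Theorem 4.2 (Informed Seeds, the General Case).** *Algorithm 1 runs in time $\mathrm{poly}(n,m)$. For every network, population distribution and informed seeding, its expected error is*
$$O\left(\sqrt{\sigma\log2d}+\frac dm\log\left(2+\frac md\right)\right).$$

Theorem 4.1 shows that the first term is optimal. The second is optimal up to its logarithm, already for deterministic networks.

*Proof of Theorem 4.2.* Finding $\pi$ is a minimum-cost perfect matching problem in a complete bipartite graph with its diagonal removed. This gives the running time.

For the error bound, we may assume $M\ge64d$ and $\sigma\log2d\le1/4$, since otherwise the claim is trivial. Define
$$\mathrm{OPT}(Z)=\min_\pi\sum_i\rho(z_{\pi(i)},z_i),$$
where $\pi$ ranges over permutations without fixed points. We first bound the error by this quantity, which does not involve the seeds.

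**Lemma 4.2.** *The expected error of Algorithm 1 is at most $\frac2M\mathbb E_{Z\sim\mathcal D^M}[\mathrm{OPT}(Z)]+\frac4m$.*

*Proof.* Draw a test node $v\sim\mathcal D$, and consider the iteration for $v$. Then $Z\sim\mathcal D^M$, and $i^*$ is uniform and independent of $(Z,\hat\rho,G^*,S_0)$. The expected error therefore equals
$$\frac1M\,\mathbb E\,\big|\{i:S_\infty(z_{\pi(i)})\ne S_\infty(z_i)\}\big|.$$

Since $\pi$ is a permutation, $\sum_iS_\infty(z_{\pi(i)})=\sum_iS_\infty(z_i)$. Thus exactly half of these disagreements have $z_{\pi(i)}\in S_\infty$ and $z_i\notin S_\infty$. For each such index, $z_{\pi(i)}$ fails to reach $z_i$ in $G^*$, because $S_\infty$ is closed.

The pair $(Z,\pi)$ is independent of $G^*$. Hence the expected error is at most
$$\frac2M\,\mathbb E\Big[\sum_i\rho(z_{\pi(i)},z_i)\Big]\le\frac2M\,\mathbb E[\mathrm{OPT}(Z)+2M\Delta].$$
The lemma follows from (1). □

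Fix $0<r\le1/2$, and let $\alpha$ be the largest size of an $r$-unreliable subset of $\{z_1,\dots,z_M\}$. Form a directed graph on $[M]$ with an arc $(i,j)$ whenever $i\ne j$ and $\rho(z_i,z_j)<r$. A set of indices spanning no arc corresponds to distinct nodes forming an $r$-unreliable set.

By Theorem 2.1, we can partition $[M]$ into at most $\alpha$ paths. Join them into a single cycle. Each joining step costs at most $1$, so
$$\mathrm{OPT}(Z)\le rM+\alpha.\tag{3}$$

It remains to bound $\alpha$. Inequality (2) bounds the population mass of undecided nodes, whereas Lemma 4.1 counts them inside a set chosen from the sample. We can pass between the two because the seed sets in that lemma are small.

**Lemma 4.3.** *If $M\ge64d$ and $Z\sim\mathcal D^M$, then*
$$\mathbb E[\alpha]=O\left(d\log\frac Md+\frac{M\sigma\log2d}{r}\right).$$

*Proof.* For $I\subseteq[M]$, write $z_I=\{z_i:i\in I\}$ and
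$$N(I)=|\{i\in[M]:z_i\in T_r(z_I)\}|.$$
Indices in $I$ do not contribute, because seeds are active with probability $1$. Conditioned on $(z_i)_{i\in I}$, the variable $N(I)$ is therefore binomial with at most $M$ trials. By (2), its success probability is at most $2\sigma/r$. Thus $\mathbb E[2^{N(I)}]\le e^{2M\sigma/r}$.

Let $\Lambda$ be the set of powers of two in $[1/2,64d)$. For $\lambda\in\Lambda$, define
$$Y_\lambda=\log\sum_{I\subseteq[M]}(\lambda/M)^{|I|}\,2^{N(I)}.$$
The term $I=\emptyset$ shows that $Y_\lambda\ge0$. By Jensen's inequality,
$$\mathbb E[Y_\lambda]\le M\log(1+\lambda/M)+2M\sigma/r\le\lambda+2M\sigma/r.\tag{4}$$
Also, for every sample and every $I$,
$$N(I)\log2\le Y_\lambda+|I|\log(M/\lambda).\tag{5}$$

Now fix a sample with $\alpha\ge64d$. Let $W$ be an $r$-unreliable subset of size $\alpha$, and represent each of its nodes by one index. Take $a,b$ from Lemma 4.1. For $a\le j\le b$, let $\lambda_j$ be the power of two in $(2^{-j}\alpha,\,2^{1-j}\alpha]$. These are distinct elements of $\Lambda$, and $\mathbb E|W_j|\le\lambda_j<M$.

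Apply (5) with $\lambda=\lambda_j$ to the indices of $W_j$, average over $W_j$, and sum over $j$. By Lemma 4.1,
$$\frac{\alpha\log2}{32}\le\sum_{\lambda\in\Lambda}\big(Y_\lambda+\lambda\log(M/\lambda)\big).$$
The right side is nonnegative for every sample. Including the samples with $\alpha<64d$ and using (4), we obtain
$$\mathbb E[\alpha]\le64d+\frac{32}{\log2}\sum_{\lambda\in\Lambda}\left(\frac{2M\sigma}r+\lambda\log\frac{eM}\lambda\right).$$
Finally, $|\Lambda|=O(\log2d)$, and summing over the geometric sequence gives $\sum_{\lambda\in\Lambda}\lambda\log(eM/\lambda)=O(d\log(M/d))$. □

Combining Lemmas 4.2 and 4.3 with (3), the expected error is
$$O\left(r+\frac{\sigma\log2d}r+\frac dM\log\frac Md\right).$$
Take $r=\sqrt{\sigma\log2d}$, or let $r\to0$ if $\sigma=0$. This proves Theorem 4.2. □

The argument also gives a version of Dilworth's theorem for stable networks. If $\mathcal D$ is uniform, then (2) and Lemma 4.1 bound the size of every $r$-unreliable set by $O(d+n\sigma\log(2d)/r)$. As in (3), there is then a single ordering of $V$ that $G\sim\mathcal G$ breaks into $O(d+n\sqrt{\sigma\log2d})$ consecutive chains in expectation.

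## 5. Conclusion and Future Research

Stability for fixed seed sets is enough to learn the outcome of informed seeds. The cost is an error of order $\sqrt{\sigma\log2d}$ in directed networks and $\sigma\log2d$ in undirected ones, and both orders are optimal.

Two questions remain open. First, we do not know whether the factor $\log(2+m/d)$ in the directed sampling term is necessary. Second, our guarantees concern expected error, so Markov's inequality gives confidence $1-\delta$ at the cost of a factor $1/\delta$ in the error. It would be useful to find the best guarantee in terms of $\varepsilon_0$, $\delta_0$ and $\delta$ separately.
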